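# The Worst-Case Benefit of Local Search at Every Budget When Neighbours Have Similar Fitness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how likely a local search run of a given length is to reach a target, on landscapes with any number of local optima. We assume that the neighbourhood is symmetric and satisfies a logarithmic Sobolev inequality, and that a random move from any point loses, on average, a bounded share of its fitness.

Firstly, one run of ordinary simulated annealing, of length polynomial in the size parameters, multiplies the success probability of a blind sample by an explicit factor. The factor grows with the rate at which good solutions thin out. Secondly, let $B$ be the cost of blind search. For a fixed loss rate and thinning profile, and size parameters $B^{o(1)}$, annealing in stages succeeds within $B^b$ evaluations with probability about $B^{-\sigma(b)}$ or better, for an explicit $\sigma$ and every $b>0$. Under a monotonicity condition on the profile, no black box algorithm has a better worst-case exponent at any budget, even on bit strings.

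For Gaussian thinning and the loss rate of a quadratic objective, $\sigma(b)=\sup_{r=0,1,\dots}\big(\tfrac{r}{2r+2}-rb\big)$. Under these same conditions, a run of local descent can be only $B^{o(1)}$ times as likely to succeed as one blind sample.

## 1 Introduction

### 1.1 Runs that can fail

Wallace [1] proposed that local search beats blind search for two reasons: neighbours have similar fitness, and solutions become scarce towards the optimum. He analysed local descent in a model that averages over all points of equal fitness. That model has no local optima, so every run eventually succeeds. His paper closes by pointing to a model in which the search can fail.

We study actual runs on the landscape itself. Such a run has a budget and may spend all of it in the wrong basin. The quantity to compare with blind search is therefore its probability of success, as a function of the budget.

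### 1.2 Similar fitness, thinning and spreading

We keep both of Wallace's reasons, in a different form. *Similar fitness* bounds the mean loss in one random move, at every point. *Thinning* bounds the proportion of points above each fitness.

A neighbourhood that hardly moves preserves fitness trivially, so a third property is needed. *Spreading* says how fast random moves forget their origin, and depends only on the neighbourhood. The ratio $\kappa$ between the rate of losing fitness and the rate of forgetting governs our results. For Max-Cut with flips, $\kappa=2$.

### 1.3 Goal of this paper

Our goal is to determine what these properties are worth at each run length. Theorem 1 treats a polynomial run of ordinary annealing. Theorems 3 and 4 give matching bounds at every budget, for the families and profiles specified in section 5.

For example, take Gaussian thinning, $\kappa=2$ and the optimum as target. A short run then succeeds with probability at least about $B^{-1/2}$, and a run of length about $B^{1/4}$ has failure exponent zero. Between these budgets the optimal exponent is piecewise linear, with infinitely many pieces.

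## 2 Related Work

Neighbours' similar fitness was introduced by Wallace and Aleti [2] and developed in [1, 3] as a way to escape the no free lunch theorems [4]. Our pointwise version is a one-sided form of Grover's equation [5], from which he deduced that local optima are no worse than average.

Classical analyses of annealing depend on barrier depths [6]. Recent ones bound the difficulty of tracking the Gibbs distributions [7]. We assume nothing about either. Our proof of Theorem 1 combines two existing ideas. One is the time reversal identity of Jarzynski and Crooks [8]. The other, due to Liu, Mohanty, Raghavendra, Rajaraman and Wu [9], is to exploit the fact that even a slowly mixing chain is nearly stationary locally at most times. We apply it to a chain that is heated from the target.

Several exponential time algorithms are analysed by perturbing an optimum and counting the good points that result. Examples are due to Lincoln and Yedidia [10] and, closest to our setting, Le Gall and Tamaki [11]. They sample until a good point appears and then search around it. Lemma 8 uses the same perturbation idea, together with the random path method for bounding electrical resistance [12]. Those results bound total time. They do not give the optimal success probability for a smaller budget.

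For $k$-SAT, a polynomial run of the Paturi–Pudlák–Zane algorithm is known to improve on the blind success probability by a power [13]. That algorithm reads the clauses. Ours only evaluate fitness, and our lower bound is in the black box model of [14].

## 3 Properties needed for annealing to be beneficial

### 3.1 Definitions

The search space $S$ is finite, with uniform distribution $\pi$. A random neighbour of $x$ is $y$ with probability $P(x,y)$, and $P$ is symmetric. We maximise a fitness $g$. For a cost $f$, take $g=\mu-f$ with a reference cost $\mu$, such as the mean.

For a distribution $\nu$, write $\nu(g)$ for the mean of $g$, and put $D(\nu)=\sum_x\nu(x)\ln(\nu(x)/\pi(x))$.

**Definition 1 (spreading).** The neighbourhood spreads in $R$ steps if, for every $\nu$,
$$D(\nu)\le R\sum_{x,y}P(x,y)\Big(\sqrt{\nu(x)}-\sqrt{\nu(y)}\Big)^2. \tag{SP}$$

This is a logarithmic Sobolev inequality. Flips on $n$ bits satisfy it with $R=n/2$ [15]. We write $\mathcal L=R(P-\mathrm{Id})$.

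**Definition 2 (similar fitness).** Fitness is lost at rate at most $\kappa\ge1$ if, at every point $x$,
$$\sum_yP(x,y)g(y)\ge(1-\kappa/R)\,g(x),\qquad\text{that is,}\qquad\mathcal Lg\ge-\kappa g. \tag{SF}$$

If $g$ satisfies (SF), so does $g_+=\max(g,0)$.

We measure thinning by the Chernoff exponent
$$\Lambda^*(m)=\sup_{\theta\ge0}\big(\theta m-\ln\pi(e^{\theta g})\big).$$
Averaging (SF) gives $\pi(g)\ge0$, so $\Lambda^*(0)=0$. By convexity, $\Lambda^*(m)/m$ is nondecreasing for $m>0$.

### 3.2 The properties in practice

With flips, a polynomial on $\{-1,1\}^n$ whose terms all have degree $k$ satisfies (SF) with $\kappa=k$, whatever its coefficients. This covers weighted Max-Cut and Max-E$k$-Lin2.

A sum of nonnegative terms, each depending on at most $k\ge2$ bits, satisfies (SF) with $\kappa=k/2$. Indeed a flip touches a given term with probability at most $k/n$. This covers weighted Max-$k$-SAT.

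For the symmetric TSP with 2-opt, let $g$ be the mean tour length minus the tour length. Then $Pg=\big(1-\tfrac{2(n-1)}{n(n-3)}\big)g$. Random transpositions spread in $O(n\log n)$ steps [16]. Each transposition is a product of two reversals, and each reversal is used in at most two of these products. Hence 2-opt also has $R=O(n\log n)$, and $\kappa=O(\log n)$. Section 4 applies to this example, but section 5, which fixes $\kappa$, does not.

## 4 Probability of success in a short run

### 4.1 Beneficial annealing

*Plain annealing* with increment $\tau$ starts at a uniform point. At step $j$ it does nothing with probability $1/2$. Otherwise it draws a neighbour $y$ of the current point $x$, and accepts it with probability $\min(1,e^{j\tau(g(y)-g(x))})$.

Let $t>0$, and let $A$ be any nonempty subset of $\{g\ge t\}$. Let $W$ be the length of the smallest interval containing $0$ and all values of $g$. Put
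$$H=2+R+\frac{2W}{t}\ln\frac1{\pi(A)},\qquad C_0=3\cdot52^4.$$

**Theorem 1.** *Assuming (SP), (SF) and $0<\tau\le1/(C_0WH^{13})$, it follows that plain annealing visits $A$ within $H/(\tau W)$ steps with probability at least*
$$e^{-4}\,\pi(A)\,\exp\left(\frac2\kappa\int_0^t\frac{\Lambda^*(m)}{m}\,dm\right).$$

The proof is in Appendix A. For the largest permitted $\tau$ the run has $O(H^{14})$ steps; we have not tried to reduce this polynomial. One sufficiently slow schedule serves all targets at once.

If $\ln\pi(e^{\theta g})\le\theta^2s^2/2$ for $\theta\ge0$, the exponential factor is at least $e^{t^2/(2\kappa s^2)}$. So the run recovers a share $1/\kappa$ of the Gaussian tail exponent.

### 4.2 An example problem class

**Corollary 2.** *Let $g\ne0$ be a polynomial on $\{-1,1\}^n$ whose terms all have degree $k$, and let $\gamma,\eta\in(0,1)$. Assume that at most $2^{(1-\gamma)n}$ points have $g\ge(1-\eta)\max g$. Then a run of plain annealing, of length polynomial in $n$ and the number of terms, visits any given optimum with probability $\Omega(2^{-(1-\gamma\eta/k)n})$.*

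*Proof.* Scale so that $t=\max g=1$. Every coefficient has absolute value at most $\pi(|g|)\le2$, so $W$ and $H$ are polynomial. For $\theta=\gamma n\ln2/\eta$ we have $\pi(e^{\theta g})\le2e^{\theta(1-\eta)}$. Hence $\Lambda^*(m)\ge\theta(m-1+\eta)-\ln2$, and the integral in Theorem 1 is at least $\theta\eta^2/2-\ln2$. ∎

Under this assumption, Le Gall and Tamaki [11] obtain total time $2^{(1-c)n+o(n)}$ with $c\ge\gamma\eta/k$. We do not improve their total time. The corollary shows that the saving $\gamma\eta/k$ is already present in one polynomial run of a standard heuristic, which knows neither $\gamma$, $\eta$ nor the optimal value.

## 5 Probability of success at every budget

### 5.1 Families and their exponent

Fix $\kappa\ge1$ and a continuous nondecreasing *profile* $I:[0,1]\to[0,1]$, with $I(0)=0$ and $I(1)=1$. Scale fitness so that the target is $\{g\ge1\}$. Blind search then needs $B=1/\pi(g\ge1)$ evaluations on average.

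**Definition 3.** A *$(\kappa,I)$-family* is a sequence of landscapes satisfying (SP) and (SF), in which $B\to\infty$, both $R$ and $\max g$ are at most $B^{o(1)}$, and
$$\pi(g\ge m)\le B^{-I(m)+o(1)}\quad\text{for each fixed }m\in(0,1]. \tag{TH}$$

The *level* of a point is $u(x)=\min(g_+(x),1)^{2/\kappa}$. For $z,c\in[0,1]$ put
$$J(z)=I(z^{\kappa/2}),\qquad\zeta(c)=\max\{z\in[0,1]:J(z)\le cz\}.$$

**Definition 4.** The *failure exponent* at budget $B^b$ is
$$\sigma(b)=\sup\ \sum_{j=1}^r\Big(\zeta(c_{j-1})(c_j-c_{j-1})-b\Big),$$
where the supremum is over $r\ge0$ and $0\le c_0<\dots<c_r=1$.

Thus we pack rectangles under the graph of $\zeta$, and pay $b$ for each rectangle. Since $\zeta(c)<1$ for $c<1$, we have $\sigma(0)<1$ and $\sigma(b)\le\max(0,\sigma(0)-b)$. The corresponding exponent of blind search is $1-b$, for $b\le1$.

### 5.2 Annealing in stages

Fix $b>0$ and a tolerance $0<\omega\le\min(b/3,1)$. Let $G$ be the set of multiples of $1/\lceil\ln B\rceil$ in $[0,1]$. A *stage* $(z,c)\in G^2$ uses the weight and stopping rate
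$$w(x)=B^{c\min(u(x),z)},\qquad d(x)=\begin{cases}B^{-\omega}&u(x)\ge z,\\B^{-(b-\omega)}&u(x)<z.\end{cases}$$
At the current point $x$, the stage ends with probability $d(x)/(R+d(x))$. Otherwise it draws a neighbour $y$, accepts it with probability $\min(1,w(y)/w(x))$, and repeats.

*Staged annealing* draws a schedule uniformly from the sequences of at most $1+5/\omega$ stages in which $z$ and $c$ never decrease. It runs this schedule from a uniform point, stopping if the budget $B^b$ is exhausted. It uses $B$, $R$ and $\kappa$, but not $I$.

### 5.3 Theorems on the benefit at every budget

**Theorem 3.** *Let $b,\varepsilon>0$, and let $\omega$ be small enough in terms of $b$ and $\varepsilon$. On every $(\kappa,I)$-family, for all large $B$, staged annealing reaches the target within $B^b$ evaluations with probability at least $B^{-\sigma(b)-\varepsilon}$.*

The proof, in Appendix B, works backwards from the target. Either a stage reaches the current set from a uniform start, or it reaches that set from a much larger one. In the second case the larger set becomes the aim of an earlier stage. Each change of level accounts for one rectangle.

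A *black box algorithm* may evaluate any points it likes, adaptively and at random. It succeeds if it evaluates a target point. A *shift* of a fitness function on $\{-1,1\}^n$ is obtained by negating some of the variables. Shifts preserve all our properties.

**Theorem 4.** *Assume that $J(z)/z$ is nondecreasing on $(0,1]$. For every $b\ge0$ and $\varepsilon>0$ there is a $(\kappa,I)$-family on bit strings with flips, with $0\le g\le1+o(1)$, for which the following holds. For large $B$, every black box algorithm making at most $B^{b+o(1)}$ evaluations succeeds on a uniformly random shift with probability at most $B^{-\sigma(b)+\varepsilon}$.*

The assumption holds for every convex $I$ when $\kappa\ge2$, and for $I(m)=m^2$ when $\kappa\ge1$. Under it,
$$\sigma(0)=\int_0^1\zeta(c)\,dc=1-\int_0^1\frac{J(z)}z\,dz=1-\frac2\kappa\int_0^1\frac{I(m)}m\,dm. \tag{1}$$

**Corollary 5.** *Assume that $I$ is convex and $J(z)/z$ is nondecreasing. On every $(\kappa,I)$-family with $\max g=1+o(1)$, plain annealing on $g_+$ succeeds within $B^{o(1)}$ steps with probability at least $B^{-\sigma(0)-o(1)}$. No black box algorithm making polynomially many evaluations in $H$ can guarantee the bound of Theorem 1 with a constant larger than $2/\kappa$.*

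Both proofs are in Appendix C.

### 5.4 A benchmark: Gaussian thinning

Take $I(m)=m^2$ and $\kappa>1$, so that $\zeta(c)=c^{1/(\kappa-1)}$. Let $s_r$ be the greatest area of $r$ rectangles. Splitting off the last rectangle and rescaling the others gives $s_0=0$ and
$$s_r=\max_{0\le c\le1}c^{1/(\kappa-1)}(1-c+cs_{r-1})=\Big(1-\frac1\kappa\Big)\big(\kappa(1-s_{r-1})\big)^{-1/(\kappa-1)}.$$
Then $\sigma(b)=\sup_r(s_r-rb)$, and $\sigma(0)=1-1/\kappa$. For $\kappa=2$ the solution is $s_r=r/(2r+2)$, which gives the following exponents.

| Budget exponent $b$ | $0$ | $1/24$ | $1/12$ | $1/4$ |
|---|---|---|---|---|
| Blind search, $1-b$ | $1$ | $23/24$ | $11/12$ | $3/4$ |
| Annealing, $\sigma(b)$ | $1/2$ | $1/4$ | $1/6$ | $0$ |
| Total cost with restarts, $b+\sigma(b)$ | $1/2$ | $7/24$ | $1/4$ | $1/4$ |

The last row charges each run its whole budget. In the worst case, restarting short runs costs the square of the best total. Independent runs attain the best total exponent $1/4$ exactly when $1/12\le b\le1/4$.

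## 6 Local descent in place of annealing

Local descent starts at a uniform point and accepts only neighbours of equal or better fitness. It does not share the guarantees above.

**Proposition 6.** *For every $\kappa>1$ there is a $(\kappa,m^2)$-family on bit strings with flips on which a run of local descent, of any length and with any rule for choosing neighbours, succeeds with probability at most $B^{-1+o(1)}$.*

Appendix D proves this, and shows that none of the three properties can simply be dropped.

## 7 The impact of this paper

Wallace's two reasons for the success of local search survive the presence of local optima, provided that similarity holds pointwise, the neighbourhood spreads, and worse moves are sometimes accepted. For the profiles of Theorem 4, their worst-case value is now known at every budget. Populations, recombination and surrogate models cannot improve the exponent without using some further property of the problem.

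The lower bound has two limitations. Its landscapes are not low degree polynomials, and they have $\ln B=\Theta(\sqrt n)$. Better exponents may therefore hold for Max-Cut itself, or for targets with $\ln B$ proportional to $n$. We also do not know whether plain annealing attains $\sigma(b)$ when $b>0$.

## Appendix A. Proof that a short run is beneficial

Let $K_\beta$ be the transition matrix of plain annealing at inverse temperature $\beta\ge0$. Then $K_\beta(x,x)\ge1/2$ and
$$K_\beta(x,y)=K_\beta(y,x)\,e^{\beta(g(y)-g(x))}. \tag{2}$$

**Lemma 7.** *Assume (SP) and (SF). Let $\nu'=\nu K_\beta$ and $\delta=D(\nu)-D(\nu')-\beta(\nu(g)-\nu'(g))$. Then $\delta\ge0$ and*
$$D(\nu)\le\frac{\beta\kappa}2\nu(g)+13R(1+\beta W)\,\delta^{1/4}.$$

*Proof.* By (2), $\delta$ is the relative entropy of the distribution $\nu(x)K_\beta(x,y)$ on pairs with respect to $\nu'(y)K_\beta(y,x)$. So $\delta\ge0$, and by Pinsker's inequality their $\ell^1$ distance is at most $\sqrt{2\delta}$. The diagonal terms give $\|\nu-\nu'\|_1\le2\sqrt{2\delta}$. Hence
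$$\sum_{x,y}|\nu(x)K_\beta(x,y)-\nu(y)K_\beta(y,x)|\le3\sqrt{2\delta}.$$

For a pair with $\Delta=\beta(g(x)-g(y))\ge0$, put $v(x,y)=v(y,x)=|\nu(x)e^{-\Delta}-\nu(y)|$. Then $V=\sum_{x,y}P(x,y)v(x,y)$ satisfies $V\le6\sqrt{2\delta}$ and $V\le2$.

We have
$$(1-e^{-\Delta/2})^2=\tanh(\Delta/4)\,(1-e^{-\Delta})\le\frac\Delta4(1-e^{-\Delta}).$$
Multiply by $\nu(x)$, and replace $\nu(x)e^{-\Delta}$ by $\nu(y)$ on both sides. Accounting for the errors gives
$$\Big(\sqrt{\nu(x)}-\sqrt{\nu(y)}\Big)^2\le\frac\Delta4(\nu(x)-\nu(y))+\Big(1+\frac{\beta W}4\Big)v+2\sqrt{(\nu(x)+\nu(y))v}.$$
This inequality is symmetric in $x$ and $y$. Sum it with weights $RP(x,y)$. By (SP) and Cauchy–Schwarz,
$$D(\nu)\le\frac\beta2\,\nu(-\mathcal Lg)+R\Big(1+\frac{\beta W}4\Big)V+2R\sqrt{2V}.$$
Now apply (SF) and $V\le\sqrt{2V}\le4.2\,\delta^{1/4}$. ∎

*Proof of Theorem 1.* Put $\beta(m)=2\Lambda^*(m)/(\kappa m)$, which is nondecreasing. The Chernoff bound gives $\Lambda^*(t)\le\ln(1/\pi(A))$, so $\beta(t)W\le H$. Let $\beta_j=j\tau$ and $N=\lfloor\beta(t)/\tau\rfloor\le H/(\tau W)$. If $N=0$, then $\int_0^t\beta\le\tau t\le1$ and the starting point suffices. So assume $N\ge1$.

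*Reversing the run.* Let $X_N$ be the state after $N$ steps. Let $Y_N$ be uniform on $A$, and draw $Y_{j-1}$ from $K_{\beta_j}(Y_j,\cdot)$. Write $\nu_j$ for the law of $Y_j$, and $m_j=\nu_j(g)$. Applying (2) along each path gives
$$\Pr(X_N\in A)=\pi(A)\,\mathbb E\exp\sum_{j=1}^N\beta_j\big(g(Y_j)-g(Y_{j-1})\big).$$
By Jensen's inequality and summation by parts,
$$\Pr(X_N\in A)\ge\pi(A)e^Q,\qquad Q=\tau\sum_{j=0}^{N-1}(m_N-m_j). \tag{3}$$

*Most reversed steps are nearly stationary.* Let $\delta_j$ be the quantity in Lemma 7 for $\nu_j$ and $\beta_j$. Then
$$\sum_{j=1}^N\delta_j=D(\nu_N)-D(\nu_0)-Q\le\ln\frac1{\pi(A)}+\beta_NW\le2H.$$
Call $j$ *bad* if $j=0$ or $\delta_j>(52H^3)^{-4}$. There are at most $C_0H^{13}\le1/(\tau W)$ bad indices.

The variational formula for entropy gives $D(\nu)\ge\Lambda^*(\nu(g))$. So for every other index, Lemma 7 yields
$$\Lambda^*(m_j)\le\frac{\kappa\beta_jm_j}2+\frac1{2H}.$$
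If also $m_j>m\ge W/H$, then $\beta(m)\le\beta(m_j)\le\beta_j+1/W$. Consequently, for $m\ge W/H$,
$$\tau\,\#\{j<N:m_j>m\}\le(\beta_N-\beta(m))_++\frac2W.$$

*Summing.* Integrate the left side over $0\le m\le W$. The range $m<W/H$ contributes at most $\beta_NW/H\le1$. Also $\beta(m)\ge\beta_N$ for $m\ge t$. Thus
$$\tau\sum_{j<N}m_j\le3+\int_0^t(\beta_N-\beta(m))_+\,dm.$$
Since $m_N\ge t$ and $\beta_N\ge\beta(t)-\tau$,
$$Q\ge\int_0^t\min(\beta_N,\beta(m))\,dm-3\ge\int_0^t\beta(m)\,dm-4.$$
Substitution in (3) completes the proof. ∎

## Appendix B. Proof of the benefit at every budget

Fix a $(\kappa,I)$-family, and write $A_z=\{u\ge z\}$. All $o(1)$ terms below are uniform over the sets, functions and stages considered. For the weight $w$ of a stage $(z,c)$, put
$$\mathcal E_w(\phi)=\frac R2\sum_{x,y}\pi(x)P(x,y)\min(w(x),w(y))\,(\phi(x)-\phi(y))^2.$$

We use Gross's hypercontractivity theorem [15, 16]. It says that (SP) implies
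$$\|e^{s\mathcal L}h\|_q\le\|h\|_{q'}\qquad\text{for }s\ge0,\quad q>1,\quad q'=1+e^{-2s}(q-1), \tag{4}$$
where norms are taken with respect to $\pi$.

### B.1 Paths out of a set

**Lemma 8.** *Fix $z_*,\alpha\in(0,1]$. Let $(z,c)$ be a stage with $z\ge z_*$, and let $V\subseteq A_z$ have $\pi(V)\ge B^{-cz-\alpha}$. Assume that $\phi:S\to[0,1]$ is at least $a>0$ on $V$. Then*
$$\pi(\phi\ge a/2)\ge B^{-\alpha-o(1)}\qquad\text{or}\qquad\mathcal E_w(\phi)\ge a^2B^{-\alpha-o(1)}.$$

*Proof.* Fix $\xi\in(0,1)$, and define $s_0$ by $e^{-2s_0}=\xi$. Let $Y_s$ start uniformly in $V$ and jump at rate $R$ according to $P$. Its density with respect to $\pi$ is $h_s=e^{s\mathcal L}h_0$. Put
$$M_s=B^{cze^{-2s}+\alpha+3\xi}.$$

By (4) with $q=1+\xi$,
$$\mathbb E\,h_s(Y_s)^\xi=\|h_s\|_q^q\le\pi(V)^{-\xi(1+\xi)e^{-2s}}\le B^{\xi(cze^{-2s}+\alpha+2\xi)}.$$
Markov's inequality gives
$$\Pr(h_s(Y_s)>M_s)\le B^{-\xi^2}. \tag{5}$$

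By (SF), $e^{\kappa s}g_+(Y_s)$ is a submartingale. It starts at $z^{\kappa/2}$ or above, and is at most $B^{o(1)}$ on $[0,s_0]$. Let $p_0$ be the probability that it never falls below $((1-\xi)z)^{\kappa/2}$ on this interval. Optional stopping gives
$$z^{\kappa/2}\le((1-\xi)z)^{\kappa/2}+p_0B^{o(1)},$$
so $p_0\ge B^{-o(1)}$. On this event $\min(u(Y_s),z)\ge(1-\xi)ze^{-2s}$, and hence
$$w(Y_s)\ge M_sB^{-\alpha-4\xi}\qquad(0\le s\le s_0).$$
By continuity of $M_s$, the same holds for the left limits $Y_{s-}$.

Let $E$ be this event with two further requirements: no jump at a time $s\le s_0$ leaves a point where $h_s>M_s$, and $h_{s_0}(Y_{s_0})\le M_{s_0}$. By (5), for large $B$,
$$\Pr(E)\ge p_0-(Rs_0+1)B^{-\xi^2}\ge p_0/2.$$

Suppose that $\Pr(E,\ \phi(Y_{s_0})\ge a/2)\ge p_0/4$. Since $M_{s_0}\le B^{\alpha+4\xi}$, we obtain $\pi(\phi\ge a/2)\ge p_0B^{-\alpha-4\xi}/4$.

Otherwise, with probability at least $p_0/4$, the event $E$ holds and $\phi$ falls by at least $a/2$. On $E$, a jump at time $s$ belongs to the set
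$$F_s=\{(x,y):h_s(x)\le B^{\alpha+4\xi}\min(w(x),w(y))\}.$$
Sum the changes of $\phi$ over such jumps, and apply Cauchy–Schwarz:
$$\frac{ap_0}8\le\int_0^{s_0}R\sum_{(x,y)\in F_s}\pi(x)h_s(x)P(x,y)\,|\phi(x)-\phi(y)|\,ds\le s_0\sqrt{2RB^{\alpha+4\xi}\,\mathcal E_w(\phi)}.$$
Thus one of the two conclusions holds with an extra factor $B^{-4\xi}$. Since $\xi$ was arbitrary, the lemma follows. ∎

### B.2 One stage

Let $U\subseteq A_z$ have $\pi(U)\ge B^{-z}$. The *slope* of $(U,z)$ is the least $c\in G$ with $\pi(U)\ge B^{-cz}$. By the spacing of $G$,
$$1\le B^{cz}\pi(U)\le e. \tag{6}$$

**Lemma 9.** *Let $z\in G$ with $z\ge\omega/2$, and let $(U,z)$ have slope $c$. Let $\phi(x)$ be the probability that stage $(z,c)$, started at $x$, ends in $U$. For large $B$, at least one of the following holds.*

*(a) $\pi(\phi)\ge B^{-\omega}$.*

*(b) There are $z'\in G\cap[\omega/2,z]$ and $U'\subseteq A_{z'}$, with slope $c'\le c-\omega/5$, such that on $U'$*
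$$\log_B\phi\ge-z'(c-c')+(b-2\omega)\mathbf 1[z'<z]-o(1).$$

*Proof.* Let $K$ be the Metropolis matrix of the stage, which is reversible for $\pi w$. Conditioning on the first step gives
$$R(\phi-K\phi)+d\phi=d\,\mathbf 1_U.$$
Write $\bar\phi>0$ for the mean of $\phi$ on $U$. Summing this equation against $\pi w$, and then against $\pi w\phi$, gives
$$\sum_S\pi wd\phi=B^{cz-\omega}\pi(U), \tag{7}$$
$$\mathcal E_w(\phi)+\sum_S\pi wd\phi^2=B^{cz-\omega}\pi(U)\,\bar\phi. \tag{8}$$

*Case 1: $\bar\phi\ge B^{-\omega/4}$.* The set $V=\{x\in U:\phi(x)\ge\bar\phi/2\}$ has $\pi(V)\ge\bar\phi\,\pi(U)/2\ge B^{-cz-\omega/3}$. Apply Lemma 8 with $a=\bar\phi/2$ and $\alpha=\omega/3$.

By (6) and (8), $\mathcal E_w(\phi)\le eB^{-\omega}\bar\phi$. The second conclusion of Lemma 8 would therefore force $\bar\phi\le B^{-2\omega/3+o(1)}$, which is false. The first conclusion gives $\pi(\phi)\ge B^{-7\omega/12-o(1)}$, so (a) holds.

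*Case 2: $\bar\phi<B^{-\omega/4}$ and $\sum_{A_z}\pi\phi\ge\pi(U)/2$.* On $A_z$ we have $wd=B^{cz-\omega}$, so (8) gives $\sum_{A_z}\pi\phi^2\le\bar\phi\,\pi(U)$. Points with $\phi>4\bar\phi$ therefore contribute at most $\pi(U)/4$ to $\sum_{A_z}\pi\phi$. Points with $\phi<\pi(U)/8$ contribute at most $\pi(U)/8$.

Divide the remaining points of $A_z$ into $O(\ln B)$ classes of the form $\lambda\le\phi<2\lambda$. Some class $U'$ has
$$\lambda\,\pi(U')\ge B^{-cz-o(1)},\qquad\lambda\le4B^{-\omega/4}.$$
So $(U',z)$ has a slope $c'$, and (6) gives $\lambda\ge B^{-z(c-c')-o(1)}$. The upper bound on $\lambda$ then gives $c-c'\ge\omega/5$. Thus (b) holds with $z'=z$.

*Case 3: $\sum_{A_z}\pi\phi<\pi(U)/2$.* By (6) and (7),
$$\sum_{S\setminus A_z}\pi w\phi\ge B^{b-2\omega}/2.$$
Points with $\phi<B^{-2}$ contribute at most $1/B$. Classify the others by their level rounded down to $z'\in G$, and by $\lambda\le\phi<2\lambda$. There are $O(\ln^2B)$ classes, and on each one $w\le eB^{cz'}$. So some class $U'\subseteq A_{z'}$, with $z'<z$, has
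$$\lambda\,\pi(U')B^{cz'}\ge B^{b-2\omega-o(1)}.$$
As $b-2\omega\ge\omega$ and $\lambda\le1$, the pair $(U',z')$ has a slope $c'\le c$. By (6), $\lambda\ge B^{b-2\omega-z'(c-c')-o(1)}$. This forces $z'(c-c')\ge\omega-o(1)$, so $z'\ge\omega/2$ and $c-c'\ge\omega/5$. Again (b) holds. ∎

### B.3 Assembling a schedule

*Proof of Theorem 3.* Start with $U_0=A_1$ and $z_0=c_0=1$. Apply Lemma 9 repeatedly until (a) holds. This produces triples $(U_i,z_i,c_i)$ for $0\le i\le r$. Each application of (b) lowers the slope by at least $\omega/5$, so $r\le5/\omega$.

Run the stages in the order $r,r-1,\dots,0$, ignoring the budget for now. By the Markov property, the run ends in the target with probability at least $B^{-\omega-\Sigma-o(1)}$, where
$$\Sigma=\sum_{i=1}^r\Big(z_i(c_{i-1}-c_i)-(b-2\omega)\mathbf 1[z_i<z_{i-1}]\Big).$$

We claim that $\limsup\Sigma\le\sigma(b-2\omega)$. Call $i$ a *drop* if $z_i<z_{i-1}$. Pass to a subsequence attaining the upper limit, on which $r$ and the set of drops are constant and all $z_i,c_i$ converge. Use the same letters for the limits.

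Before taking limits, $\pi(A_{z_i})\ge B^{-c_iz_i}$. Apply (TH) at fixed levels just below the limit of $z_i$, and use the continuity of $J$. In the limit this gives $J(z_i)\le c_iz_i$, so $z_i\le\zeta(c_i)$.

If $r\ge1$, index $1$ is a drop. Otherwise $z_1=1$ and $1=J(1)\le c_1\le1-\omega/5$. We can therefore split the indices into consecutive groups $i,\dots,j$, each containing exactly one drop, at its start. The level is constant within a group, so its contribution to $\Sigma$ is
$$z_j(c_{i-1}-c_j)-(b-2\omega)\le\zeta(c_j)(c_{i-1}-c_j)-(b-2\omega).$$
In reverse order, these are the terms of a sum in Definition 4. This proves the claim.

The rectangles have total area at most $1$. So a sum that is nonnegative at $b-2\omega$ has at most $1/(b-2\omega)$ terms, and
$$\sigma(b-2\omega)\le\sigma(b)+\frac{2\omega}{b-2\omega}.$$

There are $(\ln B)^{O(1/\omega)}$ schedules, so ours is drawn with probability $B^{-o(1)}$. A stage lasts more than $B^{b-\omega/2}$ steps with probability at most $\exp(-B^{\omega/2-o(1)})$, so enforcing the budget has a negligible effect. It remains to choose $\omega$ with $\omega+2\omega/(b-2\omega)<\varepsilon$. ∎

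## Appendix C. Proof that no black box algorithm does better

### C.1 The landscapes

Choose $0\le c_0<\dots<c_r=1$ whose sum in Definition 4 exceeds $\sigma(b)-\varepsilon/2$. Put $z_j=\zeta(c_j)$ and $a_j=c_j-c_{j-1}$, with $z_{-1}=c_{-1}=0$. Then $z_0\le\dots\le z_{r-1}<z_r=1$.

Let $L$ be a large integer. Use one block of $L^2$ bits for each $j\in\{0,\dots,r\}$, omitting block $0$ if $a_0=0$. For a hidden sign vector $v$, define
$$y_j(x)=\frac1{\sqrt{2a_jL^3}}\sum_{i\in\text{block }j}v_ix_i,\qquad\psi_j=\max\big(y_j,\sqrt{z_{j-1}}\big),\qquad\psi_{r+1}=1.$$
Hoeffding's inequality and Stirling's formula give, for $y\ge0$,
$$\pi(y_j\ge y)\le e^{-a_jLy^2},\qquad\pi(y_j\ge1)=e^{-(a_j+o(1))L}. \tag{9}$$

The fitness is a power of a smoothed minimum:
$$F=-\frac1{\sqrt L}\ln\Big(\operatorname{mean}_j\,e^{-\sqrt L\,\psi_j}\Big),\qquad g=\Big(F+\frac C{\sqrt L}\Big)^\kappa.$$
The constant $C>0$ is chosen next. Note that
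$$\min_j\psi_j\le g^{1/\kappa}\le\min_j\psi_j+O(L^{-1/2}). \tag{10}$$

### C.2 The three properties

*Spreading* holds with $R=n/2=O(L^2)$.

*Similar fitness.* We have $\mathcal Ly_j=-y_j$, and hence $\mathcal L\psi_j\ge-\psi_j$ for every $j$. The derivatives $q_j=\partial F/\partial\psi_j$ form a probability vector, and $\partial^2F/\partial\psi_j^2\ge-\sqrt L$. Moreover $\sum_jq_j\psi_j\le F$, because the difference is $L^{-1/2}$ times the relative entropy of $q$ from the uniform vector.

A flip changes at most one $\psi_j$, by $O(L^{-3/2})$. So Taylor's theorem gives
$$\mathcal LF\ge\sum_jq_j\mathcal L\psi_j-O(L^2\cdot\sqrt L\cdot L^{-3})\ge-F-\frac C{\sqrt L}$$
for a suitable $C$. Convexity of the $\kappa$-th power now gives $\mathcal Lg\ge-\kappa g$.

*Thinning.* Fix $z\in(0,1]$, and let $j$ be the least index with $z\le z_j$. By (10), $g\ge z^{\kappa/2}$ forces $y_i\ge\sqrt z-o(1)$ in every block $i\le j$. By (9), this has probability at most $e^{-(c_jz-o(1))L}$. Our assumption gives $J(z)/z\le J(z_j)/z_j\le c_j$.

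At $z=1$ we have $j=r$. Conversely, $y_i\ge1$ in all blocks implies $g\ge1$. Hence $B=e^{(1+o(1))L}$, and (TH) follows.

### C.3 The lower bound

*Proof of Theorem 4.* Say that an evaluation at $x$ *opens* block $j\ge1$ if $y_j(x)>\sqrt{z_{j-1}}$. At a point that does not open it, $\psi_j=\sqrt{z_{j-1}}$. By (10), for large $L$ every target point opens all blocks $1,\dots,r$.

Fix the algorithm's random choices and the signs in block $0$. Let it make $T$ evaluations. Fix times $t_1,\dots,t_r\in\{1,\dots,T\}$, and consider a modified run in which $\psi_j$ is replaced by $\sqrt{z_{j-1}}$ in all answers before time $t_j$. Extend the algorithm arbitrarily to answers it could not otherwise receive. If the $t_j$ are the first opening times of the true run, the two runs coincide.

In the modified run, the point evaluated at time $t_j$ depends only on the signs in blocks $i$ with $t_i<t_j$. Reveal the blocks in increasing order of $t_j$. By (9), the probability that evaluation $t_j$ opens block $j$ for every $j$ is at most $\prod_je^{-a_jz_{j-1}L}$.

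A union bound over the times shows that the success probability is at most
$$T^r\exp\Big(-L\sum_{j=1}^r\zeta(c_{j-1})(c_j-c_{j-1})\Big).$$
For $T\le B^{b+o(1)}$, this is at most $B^{-\sigma(b)+\varepsilon/2+o(1)}$. ∎

*Proof of Corollary 5.* Replace $g$ by $g_+$, so that $H\le B^{o(1)}$. Fix $m\in(0,1)$, and let $\theta\ge0$ be a subgradient of $I$ at $m$. Split the range of $g$ into short intervals and apply (TH) to each. Since $\max g=1+o(1)$, convexity gives
$$\pi(B^{\theta g})\le B^{\theta m-I(m)+o(1)}.$$
Thus $\Lambda^*(m)\ge(I(m)-o(1))\ln B$. Fatou's lemma, Theorem 1 and (1) give the first claim.

Since $\sigma(0)<1$, a constant larger than $2/\kappa$ would improve this exponent by a fixed amount. For small $\varepsilon$, that contradicts Theorem 4 with $b=0$. ∎

## Appendix D. Relaxing the requirements

### D.1 Accepting no worse moves

*Proof of Proposition 6.* Take $n=L^2$ and $y=(2L^3)^{-1/2}\sum_ix_i$. Choose a smooth function $\chi\ge0$ that vanishes on a neighbourhood of $(-\infty,0]$ and has period $1$ on $[0,\infty)$. Let it rise slowly and fall quickly, so that $\chi'\le\kappa-1$ everywhere and $\chi'<-1$ on some interval. Put
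$$g=y_++\frac{\chi(\sqrt L\,y)+C}{\sqrt L}.$$
Taylor's theorem gives
$$\mathcal Lg\ge-y_+-(\kappa-1)y_+-O(L^{-1/2})\ge-\kappa g$$
when $C$ is large enough. Since $g=y_++o(1)$, the estimates (9) give a $(\kappa,m^2)$-family with $B=e^{(1+o(1))L}$.

For $y\ge0$, the fitness is strictly decreasing in $y$ on intervals of length $\Theta(L^{-1/2})$, which recur with period $L^{-1/2}$. A flip changes $y$ by only $\Theta(L^{-3/2})$, so local descent cannot cross such an interval upwards. A successful run must therefore start at $y\ge1-o(1)$. This has probability $B^{-1+o(1)}$. ∎

### D.2 Dropping spreading or similar fitness

Permute the fitness values of the last example uniformly at random. Thinning is unchanged. With $R=n/2$, (SP) holds. With $R=1$, (SF) holds, because $g\ge0$.

By symmetry, each new point evaluated is a target with probability $1/B$. So $T$ evaluations succeed with probability at most $T/B$. The benefit therefore requires (SP) and (SF) with the same $R$.

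### D.3 Dropping thinning

Take $I(m)=m^q$ and let $q\to\infty$. Then $\zeta(c)\to1$ for each $c>0$, so a single rectangle gives $\sigma(b)\to1-b$ for $b\le1$. By Theorem 4, the best worst-case exponent tends to that of blind search.
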